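\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\Ob}{\mathcal O}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{\bf The critical weight in hierarchic control of coupled fourth order parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how fast the weight in the followers' costs must blow up for a coupled fourth order parabolic system with bounded coefficients to be Stackelberg-Nash null controllable for all square integrable targets. We assume a local sign condition on the coupling. For large penalties and arbitrary observation domains, the weight $\exp(\kappa(T-t)^{-1/3})$ suffices when $\kappa$ is large. If a follower observes part of its own control region, this weight fails for small $\kappa$, whatever the penalties. For constant coefficients, when the leader surrounds a ball of radius $R$ containing the followers, one of whom acts and observes at its centre, the critical value is $\kappa=\frac32((\sqrt2-1)R/4)^{4/3}$. We also give a geometric condition under which no weight is needed.
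\end{abstract}

\section{Introduction and main results}

Fix $T>0$, $N\ge1$ and a bounded connected open set $\Omega\subset\R^N$ with smooth boundary. Write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Let $\omega$, $\omega_i$ and $O_{i,d}$ be nonempty open subsets of $\Omega$ with $\omega_i\cap\omega=\emptyset$; the index $i$ always runs over $\{1,2\}$. For a real matrix $A=(a_{jl})\in L^\infty(Q)^{2\times2}$ and $\e=(1,0)^\top$, we study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
Py:=y_t+\Delta^2y+Ay=(g\chi_\omega+h_1\chi_{\omega_1}+h_2\chi_{\omega_2})\e&\mbox{in }Q,\\[1mm]
y=\Delta y=0&\mbox{on }\Sigma,\\[1mm]
y(0)=y^0\in L^2(\Omega)^2.
\end{array}\right.
\end{equation}
The leader chooses $g\in L^2(\omega\times(0,T))$ and wants $y(T)=0$ at the least cost $J(g)=\frac12\|g\|^2$. The $i$-th follower chooses $h_i\in H_i=L^2(\omega_i\times(0,T))$ and pays
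\begin{equation}\label{cost}
J_i(g;h_1,h_2)=\frac{\alpha_i}2\int_{O_{i,d}\times(0,T)}|y-y^i_d|^2dxdt+\frac{\mu_i}2\int_{\omega_i\times(0,T)}\rho^2|h_i|^2dxdt .
\end{equation}
Here $\alpha_i,\mu_i>0$, the targets $y_d^i$ belong to $L^2(O_{i,d}\times(0,T))^2$, and the \emph{weight} $\rho=\rho(t)$ is a measurable function on $(0,T)$ with $\inf\rho>0$.

\begin{definition}
A pair $(h_1,h_2)$ is a Nash equilibrium for $g$ if $h_1$ minimizes $J_1(g;\cdot,h_2)$ and $h_2$ minimizes $J_2(g;h_1,\cdot)$. The weight $\rho$ is admissible if there is at least one pair $(\mu_1,\mu_2)$ such that, for all $y^0,y_d^1,y_d^2$, some $g$ and some Nash equilibrium for $g$ give $y(T)=0$.
\end{definition}

Our positive results use the following condition on the coupling:
\begin{equation}\label{H}
a_{21}\ge a_0>0\ \mbox{ in }\omega_0\times(0,T),\quad\mbox{or}\quad -a_{21}\ge a_0>0\ \mbox{ in }\omega_0\times(0,T),
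\end{equation}
where $\omega_0\subset\omega$ is a nonempty smooth open set with $\overline{\omega_0}\subset\Omega$. Under (\ref{H}), admissibility is stronger than it looks. By Proposition \ref{red}, it implies that for all large $\mu_1,\mu_2$, and for almost every $(\mu_1,\mu_2)$, the Nash equilibrium is unique and the leader has a unique null control of least cost.

Li and Zhang \cite{LZ} treat a weight of the form $\exp(c/\sqrt{t(T-t)})$, taken from their Carleman estimate. They obtain null controllability for all $L^2$ targets and large $\mu_i$, provided that $O_{1,d}=O_{2,d}$ meets $\omega$ and the sign condition holds on the intersection. Such a weight all but forbids the followers to act near the final time. We ask how much of this restraint is really needed. Put
$$\rho_\kappa(t)=\exp\big(\kappa(T-t)^{-1/3}\big),\qquad\kappa\ge0 .$$
The first result gives the order of the weight.

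\begin{theorem}\label{t1}
(i) Assume (\ref{H}). There is $\kappa_1=\kappa_1(\Omega,\omega_0)>0$ such that every weight with $\inf(\rho/\rho_{\kappa_1})>0$ is admissible.

(ii) There is $c_N>0$, depending only on $N$, with the following property. Assume that $\omega_1\cap O_{1,d}$ contains a ball of radius $R$, put $\kappa_0=c_NR^{4/3}$, and assume that $\rho/\rho_{\kappa_0}$ is bounded near $T$. Then $\rho$ is not admissible. More precisely, for all $\mu_1,\mu_2>0$ there is a target $y^1_d$ with $\rho_{\kappa_0}y_d^1\in L^2$ such that, for $y^0=0$ and $y^2_d=0$, no $g$ has a Nash equilibrium with $y(T)=0$.
\end{theorem}

Part (i) contains the theorem of \cite{LZ} and removes its conditions on the observation domains. Under (\ref{H}), and if $\omega_1\cap O_{1,d}\neq\emptyset$, the weight $\exp((T-t)^{-p})$ is admissible for $p>1/3$ and is not for $p<1/3$. With $\rho\equiv1$, part (ii) shows that in this geometry the unweighted problem needs a decay assumption of exponential type on the targets.

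The second result locates the transition. We write $B_R=\{|x|<R\}$.

\begin{theorem}\label{t2}
In each of the following cases there is $\kappa_*\in(0,\infty)$ such that $\rho_\kappa$ is admissible for $\kappa>\kappa_*$ and is not admissible for $\kappa<\kappa_*$.

(i) Condition (\ref{H}) holds and $\overline{\omega_i}\subset O_{i,d}$ for $i=1,2$.

(ii) The matrix $A$ is constant with $a_{21}\ne0$, and for some $0<R<R'$,
$$\overline{B_{R'}}\subset\Omega,\quad B_{R'}\setminus\overline{B_R}\subset\omega\subset\Omega\setminus B_R,\quad\omega_1\cup\omega_2\subset B_R,\quad0\in\omega_1\cap O_{1,d}.$$
In this case, in every dimension,
\begin{equation}\label{kstar}
\kappa_*=\frac32\Big(\frac{(\sqrt2-1)R}4\Big)^{4/3}.
\end{equation}
\end{theorem}

The exponent $1/3$ also governs the off-diagonal decay of the biharmonic heat kernel. For this reason a distance between $\omega_i$ and $O_{i,d}$ can replace the weight.

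\begin{theorem}\label{t3}
Assume (\ref{H}). For every $d_0>0$ there is $r=r(\Omega,\omega_0,d_0)>0$ such that, if
$$\dist(\omega_i,O_{i,d})\ge d_0\quad\mbox{and}\quad\omega_i\subset\{x:\dist(x,\omega_0)<r\},\qquad i=1,2,$$
then every weight, including $\rho\equiv1$, is admissible.
\end{theorem}

For example, $\omega=\omega_0$ may be a ball, with the followers acting in a thin shell around it.

Hierarchic control goes back to Lions \cite{Lions}. Stackelberg-Nash exact controllability was studied in \cite{AFS,AFGS} for heat equations and in \cite{YL} for a scalar fourth order equation. In these works the costs carry no weight, and the targets must approach the final trajectory exponentially fast. For coupled second order systems, the followers' costs were modified by a weight in the corrigendum to \cite{HTP}. We know of no earlier result on the necessity or the optimal size of this weight.

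The Carleman estimate of Guerrero and Kassab \cite{GK}, on which \cite{LZ} rests, allows bounded potentials in dimension $N\ge2$, but has the time exponent $1/2$. The exponent $1/3$ is known from spectral inequalities for the bi-Laplacian \cite{LR,ZR} and from analyticity \cite{EMZ}; these methods do not cover $A\in L^\infty(Q)$. For the heat equation, sharp weights in observability inequalities are studied in \cite{EZ,BHT}, by means of the wave equation.

Theorem \ref{t1} rests on two Carleman estimates. In the first, the slope of the time weight separates the two factors of $\Delta^2$, and this yields the exponent $1/3$ for bounded coefficients. In the second, convexity in time allows the weight to have an interior maximum in space. We use it to correct a quasimode, in the way that complex geometrical optics solutions are built in \cite{KSU}. For (\ref{kstar}) we adapt two ideas from the heat equation: the Phragm\'en-Lindel\"of argument of Dard\'e and Ervedoza \cite{DE2}, and the holomorphic extension of reachable states (see \cite{DE1}). We do not decide the case $\kappa=\kappa_*$, or whether exceptional pairs $(\mu_1,\mu_2)$ actually occur.

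The paper is arranged as follows. Section 2 describes the Nash equilibria. Section 3 reduces admissibility to an inequality for the free adjoint system. Section 4 gives the first Carleman estimate, and Section 5 the observability estimates, from which Theorems \ref{t1}(i) and \ref{t3} follow. Theorem \ref{t1}(ii) is proved in Section 6 and Theorem \ref{t2} in Section 7.

\section{Nash equilibrium}

In this section, we write the equilibrium condition as an operator equation. Unmarked norms are $L^2$ norms, and fourth order equations in $Q$ carry the boundary conditions of (\ref{sys}). Put
$$\mathcal D=\{u\in H^4(\Omega):u=\Delta u=0\mbox{ on }\partial\Omega\}.$$
We recall that the solution of $Py=f$ satisfies $\sup_t\|y(t)\|\le C(\|y(0)\|+\|f\|)$. Its components belong to $H^1(\delta,T;L^2(\Omega))\cap L^2(\delta,T;\mathcal D)$ for $\delta>0$. If $y(0)=0$, this holds for $\delta=0$, with norm at most $C\|f\|$. The same is true, backward in time, for $P^*=-\partial_t+\Delta^2+A^\top$.

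Let $Sg$ and $\Lambda_ih_i$ be the states produced from $y^0=0$ by $g$ alone and by $h_i$ alone, and let $\Lambda h=\Lambda_1h_1+\Lambda_2h_2$. These operators are compact with values in $L^2(Q)^2$. Set
$$Z=L^2(O_{1,d}\times(0,T))^2\times L^2(O_{2,d}\times(0,T))^2,\qquad \mathcal Ry=(y|_{O_{1,d}},y|_{O_{2,d}}),\qquad y_d=(y_d^1,y_d^2).$$
For $z=(z^1,z^2)\in Z$, let $q^i$ solve
\begin{equation}\label{q}
P^*q^i=z^i\chi_{O_{i,d}}\ \mbox{ in }Q,\qquad q^i(T)=0,
\end{equation}
so that $q_1^i|_{\omega_i}=\Lambda_i^*(z^i\chi_{O_{i,d}})$. With $\varepsilon_i=\alpha_i/\mu_i$, define the bounded operators
$$Dz=\big(\rho^{-2}q^1_1|_{\omega_1},\ \rho^{-2}q^2_1|_{\omega_2}\big),\qquad Ez=(\varepsilon_1z^1,\varepsilon_2z^2).$$

\begin{proposition}\label{nash}
A pair $h$, with state $y$, is a Nash equilibrium for $g$ if and only if
\begin{equation}\label{ne}
h=Dz,\qquad\mbox{where } z=E(y_d-\mathcal Ry).
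\end{equation}
If $I+E\mathcal R\Lambda D$ is invertible on $Z$, there is exactly one equilibrium, and it is a continuous affine function of $g$.
\end{proposition}

\pf As a function of $h_i$, the cost $J_i$ is a strictly convex quadratic functional on $\{h_i:\rho h_i\in H_i\}$ and is infinite elsewhere. Its Euler equation is $\mu_ih_i=\alpha_i\rho^{-2}\Lambda_i^*((y_d^i-y)\chi_{O_{i,d}})$, which is (\ref{ne}). If $Y$ is the state for $h=0$, then (\ref{ne}) reads $(I+E\mathcal R\Lambda D)z=E(y_d-\mathcal RY)$. \eop

\section{Reduction of the null controllability problem}

Consider the free adjoint system
\begin{equation}\label{adj}
P^*\psi=0\ \mbox{ in }Q,\qquad\psi(T)=\psi^T\in L^2(\Omega)^2 .
\end{equation}
Under (\ref{H}), system (\ref{sys}) without followers is null controllable on every interval $(T',T)$ with $0\le T'<T$. This follows by duality from Proposition \ref{obs}, whose proof does not use the present section.

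\begin{proposition}\label{red}
Assume (\ref{H}). The following assertions are equivalent.

(a) The weight $\rho$ is admissible.

(b) There is a bounded operator $G:Z\to L^2(\omega\times(0,T))$ with $(SGz+\Lambda Dz)(T)=0$ for all $z$.

(c) There is $C>0$ such that all solutions of (\ref{adj}) satisfy
\begin{equation}\label{W}
\|\Lambda_i(\rho^{-2}\psi_1)\|_{L^2(O_{i,d}\times(0,T))}\le C\|\psi_1\|_{L^2(\omega\times(0,T))},\qquad i=1,2 .
\end{equation}

(d) There is a relatively closed null set $\mathcal N\subset(0,\infty)^2$, on which $\min(\mu_1,\mu_2)$ is bounded, such that the following holds for $(\mu_1,\mu_2)\notin\mathcal N$ and all $y^0,y_d$. Each $g$ has a unique Nash equilibrium, the set of $g$ giving $y(T)=0$ is nonempty, and $J$ has a unique minimizer on it.
\end{proposition}

\pf The adjoints of $g\mapsto(Sg)(T)$ and $z\mapsto(\Lambda Dz)(T)$ send $\psi^T$ to $\psi_1|_\omega$ and to $(\Lambda_i(\rho^{-2}\psi_1)|_{O_{i,d}})_{i}$. By Douglas' lemma \cite{Dou}, each of (b) and (c) is equivalent to the inclusion of the range of the second map in that of the first. In other words, each says that the projection $\pi(g,z)=z$ maps the Hilbert space
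$$X=\{(g,z):(Sg+\Lambda Dz)(T)=0\}$$
onto $Z$.

Assume (a) and take $y^0=0$. By (\ref{ne}), the map $(g,z)\mapsto z+E\mathcal R(Sg+\Lambda Dz)$ sends $X$ onto $Z$. It differs from $\pi$ by a compact operator. A compact perturbation of a surjective operator has closed range \cite[Theorem IV.5.26]{Kato}, so $\pi(X)$ is closed. If $z$ vanishes on some interval $(T',T)$, then so does $Dz$, and a null control on $(T',T)$ shows that $z\in\pi(X)$. Such $z$ are dense. Hence $\pi(X)=Z$, and (b) holds.

Assume (b). Let $g_0$ be a null control for $y^0$ without followers, with state $Y_0$. The controls $g=g_0+Gz$ and $h=Dz$ give $y(T)=0$ for every $z$. By (\ref{ne}), $h$ is an equilibrium for $g$ if
$$(I+E\mathcal K)z=E(y_d-\mathcal RY_0),\qquad\mathcal K=\mathcal R(SG+\Lambda D).$$
Let $\mathcal N$ be the closed set of pairs for which $I+E\mathcal K$ or $I+E\mathcal R\Lambda D$ is not invertible. The operators $\mathcal K$ and $\mathcal R\Lambda D$ are compact and independent of $\mu_i$. So $\mathcal N$ contains no pair with $\min(\mu_1,\mu_2)$ large, and it meets each ray from the origin in a countable set. Thus it is a null set. Outside $\mathcal N$, the successful controls $g$ form a nonempty closed affine space, and (d) follows. Finally, (d) implies (a). \eop

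\section{Carleman estimate of the coupled fourth order parabolic system}

Let $K\subset\overline\Omega$ be compact, and let $\eta\in C^\infty(\overline\Omega)$ satisfy
\begin{equation}\label{eta}
\eta\ge0,\qquad\nabla\eta\ne0\ \mbox{ on }K,\qquad\partial_\nu\eta\le0\ \mbox{ on }K\cap\partial\Omega .
\end{equation}
Put $\varphi=e^{\lambda\eta}$ and $\|u\|_\tau=\|e^{\tau\varphi}u\|$. We begin with the classical elliptic computation (see \cite{FI}), keeping track of a complex spectral parameter.

\begin{lemma}\label{ell}
There are $\lambda,\tau_0,C\ge1$, depending only on $\Omega,K,\eta$, such that
\begin{equation}\label{res}
\tau^3(\tau^3+|z|)\|u\|_\tau^2\le C\|(\Delta^2-z)u\|_\tau^2
\end{equation}
for all $\tau\ge\tau_0$, all $z\in\mathbb C$ with $\re z\le\tau^4$, and all complex valued $u\in\mathcal D$ supported in $K$.
\end{lemma}

\pf We first show that, for $u\in H^2\cap H^1_0(\Omega)$ supported in $K$,
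\begin{equation}\label{sec}
\tau^3\|u\|_\tau^2\le C\|(\Delta+\zeta)u\|_\tau^2\qquad\mbox{if }\re\zeta\le|\im\zeta|+\tau^2 .
\end{equation}
Let $v=e^{\tau\varphi}u$ and $f=e^{\tau\varphi}(\Delta+\zeta)u=f_1+f_2$, where
$$f_1=\Delta v+(\tau^2|\nabla\varphi|^2+\re\zeta)v,\qquad f_2=-2\tau\nabla\varphi\cdot\nabla v-\tau(\Delta\varphi)v+\mathrm i(\im\zeta)v .$$
Integration by parts gives an identity in which $\zeta$ does not appear:
$$2\re(f_1,f_2)=\int_\Omega\Big[4\tau\varphi''(\nabla v,\nabla\bar v)+\big(4\tau^3\varphi''(\nabla\varphi,\nabla\varphi)-\tau\Delta^2\varphi\big)|v|^2\Big]-2\tau\int_{\partial\Omega}\partial_\nu\varphi|\partial_\nu v|^2 .$$
Put $X_0=\int\varphi^3|v|^2$ and $X_1=\int\varphi|\nabla v|^2$. Since $\varphi''=\lambda^2\varphi\nabla\eta\otimes\nabla\eta+\lambda\varphi\eta''$, we get from (\ref{eta}), with $c,C$ independent of $\lambda,\tau\ge1$,
\begin{equation}\label{comm}
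\|f\|^2\ge(c\lambda^4\tau^3-C\lambda^3\tau^3-C\lambda^4\tau)X_0-C\lambda\tau X_1 .
\end{equation}
Multiplying $f$ by $\varphi\bar v$ and integrating, we see that $\Theta=X_1-\zeta\int\varphi|v|^2$ satisfies
$$|\Theta|\le\|f\|X_0^{1/2}+C\lambda\tau(X_0X_1)^{1/2}+C\lambda^2\tau^2X_0 .$$
The condition on $\zeta$ gives $X_1\le\re\Theta+|\im\Theta|+\tau^2X_0$. Hence $X_1\le C\lambda^2\tau^2X_0+4\|f\|X_0^{1/2}$. We insert this in (\ref{comm}), fix $\lambda$ large, and then take $\tau$ large. This proves (\ref{sec}).

Now write $z=\zeta^2$. Since $\re z\le\tau^4$, both $\zeta$ and $-\zeta$ are allowed in (\ref{sec}). The functions $u_\pm=(\Delta\pm\zeta)u$ lie in $H^2\cap H_0^1(\Omega)$, so $\tau^3\|u_\pm\|_\tau^2\le C\|(\Delta^2-z)u\|_\tau^2$. It remains to use $2\zeta u=u_+-u_-$ and $\tau^3\|u\|_\tau^2\le C\|u_+\|_\tau^2$. \eop

We keep this $\lambda$, and put $L=\partial_t+\Delta^2+V$ for a bounded matrix $V(x,t)$.

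\begin{proposition}\label{car}
There is $\epsilon_0=\epsilon_0(\Omega,K,\eta)>0$, and there are $\tau_1,C>0$ depending also on $\|V\|_\infty$, with the following property. Let $\tau\ge\tau_1$, let $I$ be a compact interval, and let $p\in C^2(I)$ satisfy
\begin{equation}\label{p}
\max_I|p'|\le\tau^4,\qquad\max_I|p''|\le\epsilon_0\tau^3\big(\tau^3+\min_I|p'|\big).
\end{equation}
Then every $u$ with components in $H^1(\R;L^2(\Omega))\cap L^2(\R;\mathcal D)$ and support in $K\times I$ satisfies
$$\tau^3\|e^{p+\tau\varphi}u\|\le C\|e^{p+\tau\varphi}Lu\| .$$
\end{proposition}

\pf Put $m=\tau^3(\tau^3+\min_I|p'|)$, $n=(\epsilon_0m)^{1/2}$ and $w=e^pu$. Fix a real $\theta\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\theta(\cdot-j)^2=1$, and let $\theta_j(t)=\theta(nt-j)$. For each $j$ such that $\operatorname{supp}\theta_j$ meets $I$, let $l_j$ be the value of $p'$ at a common point. Then
$$(\partial_t+\Delta^2-l_j)(\theta_jw)=\theta_je^p(\partial_t+\Delta^2)u+\big[\theta_j'+(p'-l_j)\theta_j\big]w .$$
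Since $|p''|\le n^2$, the bracket is at most $Cn$ in modulus. Take the Fourier transform in $t$, with dual variable $\sigma$, and apply (\ref{res}) with $z=l_j-\mathrm i\sigma$. Summing over $j$, we obtain
$$m\|w\|_\tau^2\le C\|e^p(\partial_t+\Delta^2)u\|_\tau^2+C\epsilon_0m\|w\|_\tau^2 ,$$
where the norms are now taken in $(x,t)$. The last term is absorbed for small $\epsilon_0$. As $m\ge\tau^6$, the potential is absorbed for large $\tau$. \eop

\section{Observability of the coupled fourth order parabolic system}

In this section, we assume (\ref{H}). For a solution $\psi$ of (\ref{adj}), put
$$u(t)=\psi(T-t),\qquad V(t)=A(T-t)^\top,\qquad\Ob=\|u_1\|_{L^2(\omega_0\times(0,T))}.$$
Then $Lu=0$, the entry $V_{12}$ satisfies (\ref{H}), and
\begin{equation}\label{en}
\|u(t')\|\le C\|u(t)\|,\qquad0\le t\le t'\le T .
\end{equation}
Constants never depend on $u$. For an open set $U$, let $U_r=\{x:\dist(x,\R^N\setminus U)>r\}$. The classical interior estimate, after scaling and covering, says that a solution of $Lv=0$ in $U\times(t_1,t_2)$ satisfies, for $0<r\le1$,
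\begin{equation}\label{int}
\Big\|r^4|v_t|+\sum_{j\le4}r^j|\nabla^jv|\Big\|_{L^2(U_r\times(t_1+r^4,t_2))}\le C(N,\|V\|_\infty)\|v\|_{L^2(U\times(t_1,t_2))}.
\end{equation}

\subsection{The global estimate}

We first recover $u_2$ inside $\omega_0$, by a variant of the usual local argument for cascade systems \cite{dT}.

\begin{lemma}\label{loc}
If $\omega'\Subset\omega_0$, then $\|u\|_{L^2(\delta,T/2;H^3(\omega'))}\le C\delta^{-2}\Ob$ for $0<\delta<T/2$.
\end{lemma}

\pf For $0<r\le1$, put $Q_r=(\omega_0)_r\times(r^4,T-r^4)$ and $n(r)=r^4\|u\|_{L^2(Q_r)}$. Take $0\le\chi\in C_c^\infty(Q_{3r/4})$ equal to $1$ on $Q_r$, with $|\nabla^j\chi|\le Cr^{-j}$ for $j\le4$ and $|\chi_t|\le Cr^{-4}$. The first equation of $Lu=0$ and (\ref{int}) give
$$a_0\|u_2\|^2_{L^2(Q_r)}\le\Big|\int V_{12}\chi u_2^2\Big|=\Big|\int u_1(-\partial_t+\Delta^2+V_{11})(\chi u_2)\Big|\le Cr^{-4}\Ob\|u\|_{L^2(Q_{r/2})}.$$
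The same bound is obvious for $\|u_1\|^2_{L^2(Q_r)}$. So $n(r)^2\le C\Ob\,n(r/2)$. Since $n$ is bounded, $\sup n\le C\Ob$. For small $\delta$, take $r=(\delta/2)^{1/4}$ and use (\ref{int}) again; this gives the bound $Cr^{-7}\Ob$. Larger $\delta$ follow by monotonicity. \eop

\begin{proposition}\label{obs}
There are $\bar\kappa=\bar\kappa(\Omega,\omega_0)>0$ and $C>0$ such that
\begin{equation}\label{glob}
\|u(t)\|\le Ce^{\bar\kappa t^{-1/3}}\Ob,\qquad0<t\le T .
\end{equation}
\end{proposition}

The observation is made on all of $(0,T)$ and $C$ depends on $T$, so (\ref{glob}) is not a statement on the cost of fast controls.

\medskip
\pf Take balls $\omega''\Subset\omega'\Subset\omega_0$. By \cite{FI}, there is $\eta$ satisfying (\ref{eta}) with $K=\overline\Omega\setminus\omega''$. Put $M=\max\varphi$ and $b=16(M+1)$, and fix $s\ge20b$ with $\epsilon_0s^3\ge24$. We prove (\ref{glob}) with $\bar\kappa=s^2$. The function $e^{-s^2t^{-1/3}}\|u(t)\|$ attains its maximum $F$ at some $t_*\in(0,T]$, and we must show that $F\le C\Ob$.

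For $0<\delta\le T/3$, let $I=[\delta/2,3\delta/2]$. Let $\theta$ be a cut-off supported in $I$, equal to $1$ on $[3\delta/4,5\delta/4]$, with $|\theta'|\le C/\delta$. Let $\chi$ vanish on $\omega''$, with $1-\chi\in C_c^\infty(\omega')$. Apply Proposition \ref{car} to $\theta\chi u$, and bound $[\Delta^2,\chi]u$ and $(1-\chi)u$ by Lemma \ref{loc}. Whenever $\tau\ge\tau_1$ and (\ref{p}) holds, we get
\begin{equation}\label{win}
\|e^p\theta u\|\le Ce^{M\tau}\big(\|e^p\theta'u\|+\delta^{-2}e^{\max_Ip}\Ob\big).
\end{equation}
Put $p_0(t)=-b\tau(t/\delta-1)^2$. Then $p_0\le-(M+1)\tau$ on $\operatorname{supp}\theta'$.

Suppose first that $t_*\le t_0$, where $t_0$ is small and will be fixed independently of $u$. Take $\delta=t_*$, $\tau=s\delta^{-1/3}$ and $p=p_0-s^2t^{-1/3}$. Since $s\ge20b$, on $I$ we have
$$\tfrac18s^2\delta^{-4/3}\le p'\le s^2\delta^{-4/3},\qquad|p''|\le3s^2\delta^{-7/3},\qquad p\le-(M+1)\tau .$$
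So (\ref{p}) holds, because $\epsilon_0s^3\ge24$. On $[\delta-\delta^{4/3},\delta]$ we have $\theta=1$ and $p\ge p(\delta)-s^2$, hence $e^{p(t)}\|u(t)\|\ge cF$ by (\ref{en}). Now (\ref{win}) gives
$$c\,\delta^{2/3}F\le Ce^{-s\delta^{-1/3}}\big(\delta^{-1/2}F+\delta^{-2}\Ob\big).$$
If $t_0$ is small enough, this implies $F\le\Ob$.

Suppose now that $t_*>t_0$. Take $\delta=t_0$ and $p=p_0$; then (\ref{p}) holds for all large $\tau$. We have $\|u(t)\|\le CF$ on $I$, and $F\le\|u(t_*)\|\le C\|u(t)\|$ for $t\le\delta$. Moreover $p\ge-b$ on $[(1-\tau^{-1/2})\delta,\delta]$. Hence (\ref{win}) gives $c\tau^{-1/4}F\le Ce^{-\tau}F+Ce^{M\tau}\Ob$, and we fix $\tau$ large. \eop

\noindent\textbf{Proof of Theorem \ref{t1}(i).} Take $\kappa_1=\bar\kappa/2$. By (\ref{glob}), $\|\rho^{-2}\psi\|_{L^2(Q)}\le C\Ob$. This implies (\ref{W}). \eop

\subsection{The estimate near the leader}

Let $d$ be the signed distance to $\partial\omega_0$, negative in $\omega_0$. Fix $r_0>0$ such that $\{d\le2r_0\}\subset\Omega$ and $d$ is smooth near $\{|d|\le2r_0\}$.

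\begin{proposition}\label{near}
For every $\epsilon>0$ there are $r=r(\Omega,\omega_0,\epsilon)\in(0,r_0)$ and $C>0$ such that
$$\|u\|_{L^2(\{d<r\}\times(\delta,2\delta))}\le Ce^{5\epsilon\delta^{-1/3}}\Ob,\qquad0<\delta\le T/2 .$$
\end{proposition}

\pf By (\ref{glob}), we may assume that $\delta$ is small. We use Proposition \ref{car} with $K=\{|d|\le2r_0\}$ and $\eta=3r_0-d$ near $K$. Then $\varphi=\varphi_0(d)$ on $K$, with $\varphi_0$ strictly decreasing. We make the following choices, in order.

Fix $l\ge2$ with $\bar\kappa l^{-1/3}\le\epsilon$. Fix a smooth function $f\le0$ on $[1/2,2l]$ with $f'>0$, $f(3/4)\le-2\bar\kappa$ and $f(1)\ge-\epsilon$. Put
$$I=[\delta/2,2l\delta],\qquad\tau=s\delta^{-1/3},\qquad p(t)=\delta^{-1/3}f(t/\delta)-\tau\varphi_0(0).$$
Fix $s$ so large that $f'\le s^4$, $|f''|\le\epsilon_0s^3\min f'$ and $s(\varphi_0(0)-\varphi_0(r_0))\ge2\bar\kappa$. Then (\ref{p}) holds. Finally, fix $r<r_0$ such that $s|\varphi_0(d)-\varphi_0(0)|\le\epsilon$ for $|d|\le2r$.

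Let $\chi$ be supported in $\{-2r\le d\le2r_0\}$ and equal to $1$ on $\{-r\le d\le r_0\}$. Let $\theta$ be supported in $I$ and equal to $1$ on $[3\delta/4,l\delta]$, with $|\theta'|\le C/\delta$. Write $\Pi=\exp(\delta^{-1/3})$. The support of $L(\theta\chi u)$ splits into four parts. Up to a factor $C\delta^{-3}$, we have the following bounds on them:
$$\begin{array}{l|l|l|l}
\mbox{term}&e^{p+\tau\varphi}&\mbox{norm of the term}&\mbox{by}\\ \hline
\theta'\chi u,\ \ t\le3\delta/4&\Pi^{\epsilon-2\bar\kappa}&\Pi^{2\bar\kappa}\Ob&(\ref{glob})\\
\theta'\chi u,\ \ t\ge l\delta&\Pi^{\epsilon}&\Pi^{\epsilon}\Ob&(\ref{glob})\\
\theta[\Delta^2,\chi]u,\ \ d\ge r_0&\Pi^{-2\bar\kappa}&\Pi^{2\bar\kappa}\Ob&(\ref{int})\mbox{, and }(\ref{glob})\mbox{ for }t\ge\delta/4\\
\theta[\Delta^2,\chi]u,\ \ d\le-r&\Pi^{\epsilon}&\Ob&\mbox{Lemma \ref{loc}}
\end{array}$$
So $\|e^{p+\tau\varphi}\theta\chi u\|\le C\delta^{-3}\Pi^{2\epsilon}\Ob$. On $\{|d|\le r\}\times(\delta,2\delta)$ we have $\theta\chi=1$ and $e^{p+\tau\varphi}\ge\Pi^{-2\epsilon}$. The set $\{d<-r\}$ is covered by Lemma \ref{loc}. \eop

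\noindent\textbf{Proof of Theorem \ref{t3}.} We use Davies' method \cite{Dav}. As $\omega_i\subset\{d<r_0\}$, there is $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\omega_i$ and to $0$ on $O_{i,d}$, with $\|\chi\|_{C^2}\le C(N,r_0,d_0)$. Let $Py=0$ for $t>t'$, with $y(t')$ vanishing outside $\omega_i$. For $k\ge1$, put $w=e^{-k\chi}y$. Then
$$\tfrac12\tfrac d{dt}\|w\|^2+(\Delta w+R_+,\Delta w+R_-)+(Aw,w)=0,\qquad R_\pm=e^{\mp k\chi}\Delta(e^{\pm k\chi}w)-\Delta w .$$
Since $\|\nabla w\|^2\le\|w\|\|\Delta w\|$, we have $\|R_\pm\|\le\frac14\|\Delta w\|+Ck^2\|w\|$. So the middle term is at least $-C_1k^4\|w\|^2$, with $C_1=C_1(N,r_0,d_0)$. Take $k=(2C_1(T-t'))^{-1/3}$. Gronwall's lemma gives
$$\|y(t)\|_{L^2(O_{i,d})}\le Ce^{-c_1(T-t')^{-1/3}}\|y(t')\|,\qquad t'\le t\le T,\qquad c_1=\tfrac12(2C_1)^{-1/3};$$
if $k<1$, this is just the energy estimate. By Duhamel's formula,
$$\|\Lambda_i(\rho^{-2}\psi_1)\|_{L^2(O_{i,d}\times(0,T))}\le C\int_0^Te^{-c_1t^{-1/3}}\|u(t)\|_{L^2(\omega_i)}dt .$$
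Let $r$ be given by Proposition \ref{near} with $5\epsilon=c_1/2$. Summing over the intervals $(\delta,2\delta)$ with $\delta=2^{-j}T$, and using $2^{-1/3}>1/2$, we bound the integral by $C\Ob$. Thus (\ref{W}) holds. \eop

\section{Necessity of the weight}

In this section, we prove Theorem \ref{t1}(ii). After a translation and the scaling $(x,t)\mapsto(x/R,t/R^4)$, which preserves the form of (\ref{sys}) and (\ref{cost}), we may assume that $R=1$ and $B_1\subset\omega_1\cap O_{1,d}$.

\subsection{A local Carleman estimate}

Let $\mathcal L=\mathcal J\partial_t+\Delta^2+W$, where $\mathcal J$ is a diagonal matrix with entries $\pm1$ and $\mathcal J_{11}=1$, and $W(x,t)$ is a bounded real matrix. The first basis vector is still denoted by $\e$. For $0<\beta\le1/32$ and large $k$, put
$$\delta=\beta k^{-3},\qquad\ell=(8\beta k)^{-1/2},\qquad s=t-(T-\delta),\qquad\mathcal Q=B_1\times\{-\delta<s<2\delta\},$$
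$$p=k^4s+\tfrac12k^7s^2,\qquad\Phi=p-|x/\ell|^2 .$$
Below, $C_N$ denotes constants that depend only on $N$.

\begin{lemma}\label{car2}
There is $\beta_N>0$ such that, for $\beta\le\beta_N$, $k\ge k_0(N,\beta,\|W\|_\infty)$ and $Y\in C_c^\infty(\mathcal Q)$,
\begin{equation}\label{c2}
\sum_{j\le3}k^{7-2j}\|e^\Phi\nabla^jY\|^2\le C_N\|e^\Phi\mathcal LY\|^2 .
\end{equation}
\end{lemma}

\pf The potential is absorbed for large $k$, so it suffices to treat the scalar operators $\pm\partial_t+\Delta^2$. First replace $\Phi$ by $p+\mathbf b\cdot x$, where $|\mathbf b|\le k$. Let $v(\xi,t)$ be the Fourier transform in $x$ of $e^{p+\mathbf b\cdot x}Y$. Up to sign, the conjugated operator is $\partial_t\pm\mathrm i\im q+\sigma$, where
$$q=\big((\xi+\mathrm i\mathbf b)\cdot(\xi+\mathrm i\mathbf b)\big)^2,\qquad\sigma=\pm\re q-p' .$$
Since $p''=k^7$, an integration by parts in $t$ gives the Tr\`eves type identity
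$$\|(\partial_t\pm\mathrm i\im q+\sigma)v\|^2=\|(\partial_t\pm\mathrm i\im q)v\|^2+\|\sigma v\|^2+k^7\|v\|^2 .$$
As $|p'|\le2k^4$, we have $(|\xi|+k)^4\le C(|\sigma|+k^4)$. So the right side is at least $ck^{-1}\|(|\xi|+k)^4v\|^2$. This proves (\ref{c2}) for such weights.

Now take a partition of unity on $B_1$, with bounded overlap, by functions supported in balls of radius $C_N\ell$ and with derivatives of order $j\le4$ bounded by $C_N\ell^{-j}$. On each ball, $-|x/\ell|^2$ differs by at most $C_N$ from an affine function with slope at most $32\beta k\le k$. We apply the previous case to each piece of $Y$ and sum. The commutators with $\Delta^2$ contribute at most
$$C_N\sum_{j\le3}\ell^{2j-8}\|e^\Phi\nabla^jY\|^2,\qquad\mbox{where}\quad\ell^{2j-8}\le(k\ell)^{-2}k^{8-2j}=8\beta k^{7-2j}.$$
This is absorbed for small $\beta$. \eop

\begin{lemma}\label{cgo}
There is $\beta=\beta(N)$ such that the following holds for all large $k$, with $C$ independent of $k$. There are a solution $\Psi$ of $\mathcal L^*\Psi=0$ in $\mathcal Q$ and a function $\zeta\in C_c^\infty(\{|x|<\ell,\ |s|<Ck^{-7/2}\})$ such that
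$$\|e^{-\Phi}\Psi\|\le1,\qquad\|\zeta\|_{C^4}\le e^{C\sqrt k},\qquad\int_{B_1}\Psi_1\zeta\,dx\ge0\ \mbox{ for a.e. }t,\qquad\int_{\mathcal Q}\Psi_1\zeta\ge k^{-C}.$$
\end{lemma}

\pf Fix a real $b\in C_c^\infty(B_1)$, $b\ne0$. By truncating $e^{-\sigma^2/2}$, choose a real $a\in C_c^\infty(\R)$, $a\neq0$, with $\|a'+\sigma a\|\le\sqrt\beta\|a\|$. Put
$$w=a(k^{7/2}s)\,b(x/\ell)\cos(kx_1).$$
We have $-e^{-\Phi}\partial_t(e^\Phi w)=-k^4w-(w_t+k^7sw)$, and $\|w_t+k^7sw\|\le\sqrt\beta k^{7/2}\|w\|$. By Leibniz' rule,
$$|e^{-\Phi}\Delta^2(e^\Phi w)-k^4w|\le C_Nk^3\ell^{-1}|a(k^{7/2}s)|\chi_{B_\ell}.$$
Also $\|b(x/\ell)\cos(kx_1)\|\ge\ell^{N/2}/C_N$ for large $k$, because $k\ell\to\infty$. Hence $F=e^{-\Phi}\mathcal L^*(e^\Phi w\e)$ satisfies $\|F\|\le C_N\sqrt\beta k^{7/2}\|w\|$ for large $k$. By Lemma \ref{car2} and the Hahn-Banach theorem, there is $r\in L^2(\mathcal Q)$ with
$$e^{-\Phi}\mathcal L^*(e^\Phi r)=-F,\qquad\|r\|\le C_Nk^{-7/2}\|F\| .$$
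We fix $\beta=\beta(N)$ so small that $\|r\|\le\frac12\|w\|$, and put $\Psi=e^\Phi(w\e+r)$. Since $k^{-C}\le\|w\|\le\frac12$, the first bound holds.

Let $\zeta_0=e^{-\Phi}w$ and $m(t)=\int_{B_1}\Psi_1\zeta_0\,dx$. Then $\int m\,dt\ge\frac12\|w\|^2$, and $m$ is supported in an interval of length less than $1$. The equation for $\Psi$ gives
$$m'=\int_{B_1}\big[\Psi_1(\partial_t+\Delta^2)\zeta_0+(W^\top\Psi)_1\zeta_0\big]dx,$$
so $\|m'\|\le k^C$, the factors $e^{\pm\Phi}$ cancelling. Thus $m$ is $\frac12$-H\"older continuous with constant $k^C$. After increasing $C$, it follows that $m\ge k^{-C}$ on an interval of length $k^{-C}$. Let $\theta\ge0$ be a fixed bump function rescaled to this interval, and put $\zeta=\theta\zeta_0$. As $|\Phi|\le C\sqrt k$ on $\operatorname{supp}w$, this function has the stated properties. \eop

\subsection{Proof of Theorem \ref{t1}(ii)}

Take $\kappa_0=c_N=\beta^{4/3}/13$, and suppose that the assertion fails for some $\mu_1,\mu_2$. Let $y^0=0$ and $y^2_d=0$. The triples $(g,h,y^1_d)$ with $\rho_{\kappa_0}y_d^1\in L^2$ that satisfy (\ref{ne}) and $y(T)=0$ form a Hilbert space, whose projection on the last factor is onto. By the open mapping theorem, for each such target we can choose $g,h$ so that
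\begin{equation}\label{om}
\|g\|+\|h\|\le C\|\rho_{\kappa_0}y^1_d\| .
\end{equation}
We use targets $y_d^1=\varepsilon_1^{-1}P^*(\zeta\e)$ with $\zeta\in C_c^\infty(B_1\times(0,T))$. Let $q^i$ solve (\ref{q}) with $z^i=-\varepsilon_iy$. By (\ref{ne}), $h_1=\rho^{-2}(\zeta+q_1^1)$ and $h_2=\rho^{-2}q^2_1$. Since $B_1\cap\omega=\emptyset$, in $B_1\times(0,T)$ we have
$$Py-\rho^{-2}(q_1^1+q_1^2\chi_{\omega_2})\e=\rho^{-2}\zeta\e,\qquad P^*q^i+\varepsilon_i\chi_{O_{i,d}}y=0 .$$
This is a system $\mathcal LY=\rho^{-2}\zeta\e$ for $Y=(y,q^1,q^2)$, where $W$ is bounded and independent of $\zeta$. As $Y(T)=0$, it remains valid when $Y$, $W$ and the source are extended by zero to $t>T$.

Let $\Psi$ and $\zeta$ be given by Lemma \ref{cgo} for this $\mathcal L$. On $\operatorname{supp}\zeta$ we have $(T-t)^{-1/3}=\beta^{-1/3}k+O(\sqrt k)$, so $\rho_{\kappa_0}=e^{\beta k/13+O(\sqrt k)}$ there. By (\ref{om}), the regularity recalled in Section 2 and the bound on $\rho$,
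\begin{equation}\label{two}
\|Y\|_{L^2(0,T;H^4(\Omega))}\le e^{\beta k/13+C\sqrt k},\qquad\int_{\mathcal Q}\rho^{-2}\zeta\Psi_1\ge e^{-2\beta k/13-C\sqrt k}.
\end{equation}
Let $\chi\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$. Let $\theta$ equal $0$ for $s\le-3\delta/4$ and $1$ for $s\ge-\delta/2$, with $|\theta'|\le C/\delta$. Then $\theta\chi Y$ has compact support in $\mathcal Q$, and $\theta\chi=1$ on $\operatorname{supp}\zeta$. Testing $\mathcal L^*\Psi=0$ against it, we get
$$\int_{\mathcal Q}\rho^{-2}\zeta\Psi_1=-\int_{\mathcal Q}\Psi\cdot[\mathcal L,\theta\chi]Y .$$
On the support of the last integrand there are two possibilities. If $|x|\ge1/2$ and $|s|\le\delta$, then $\Phi\le(\beta+\beta^2/2-2\beta)k$. If $-\delta\le s\le-\delta/2$, then $\Phi\le(-\beta/2+\beta^2/2)k$. In both cases $\Phi\le-\beta k/4$. With (\ref{two}), we arrive at
$$e^{-2\beta k/13}\le e^{-\beta k/4+\beta k/13+C\sqrt k}.$$
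This is false for large $k$, since $3/13<1/4$. \eop

\section{The critical constant}

\subsection{Proof of Theorem \ref{t2}(i)}

By Theorem \ref{t1}, it suffices to show that, if $\rho_\kappa$ is admissible and $\kappa'>\kappa$, then $\rho_{\kappa'}$ is admissible. Fix $i$ and put $\gamma_\kappa=\Lambda_i(\rho_\kappa^{-2}\psi_1)$. Let $\chi\in C_c^\infty(O_{i,d})$ equal $1$ near $\overline{\omega_i}$. Then $P((1-\chi)\gamma_\kappa)=-[\Delta^2,\chi]\gamma_\kappa$. Extended by zero to $t<0$, the function $\gamma_\kappa$ solves $P\gamma_\kappa=0$ for $x\in O_{i,d}\setminus\overline{\omega_i}$. So (\ref{int}) and the energy estimate give
$$\|\gamma_\kappa\|_{L^2(Q)}\le C\|\gamma_\kappa\|_{L^2(O_{i,d}\times(0,T))}.$$
The function $m=\rho_{\kappa'-\kappa}^{-2}$ is Lipschitz on $[0,T]$, and $P(\gamma_{\kappa'}-m\gamma_\kappa)=-m'\gamma_\kappa$. Hence $\|\gamma_{\kappa'}\|_{L^2(Q)}\le C\|\gamma_\kappa\|_{L^2(Q)}$, and (\ref{W}) passes from $\kappa$ to $\kappa'$. \eop

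\subsection{Proof of Theorem \ref{t2}(ii)}

Condition (\ref{H}) holds with $\omega_0=B_{R'}\setminus\overline{B_R}$. Let $\kappa_*$ be given by (\ref{kstar}). We shall use
\begin{equation}\label{leg}
\tan\frac\pi8=\sqrt2-1,\qquad\max_{\xi\ge0}(a\xi-t\xi^4)=3(a/4)^{4/3}t^{-1/3},
\end{equation}
where the maximum is attained at $\xi=(a/4t)^{1/3}$.

\medskip
\noindent\emph{Step 1: $\rho_\kappa$ is admissible for $\kappa>\kappa_*$.} Choose $R_1\in(R,R')$ and $a'>a:=R_1\tan(\pi/8)$ such that $3(a'/4)^{4/3}<2\kappa$. Let $\chi\in C_c^\infty(B_{R_1})$ equal $1$ near $\overline{B_R}$. Let $\theta$ be smooth, equal to $1$ on $[0,T/4]$ and to $0$ on $[T/2,T]$. With the notation of Section 5, put
$$v=\theta\chi e^{tV}u,\qquad f=v_t+\Delta^2v=e^{tV}\big(\theta'\chi u+\theta[\Delta^2,\chi]u\big).$$
Fix a small $t>0$ and let $t_1=t^2$. By Lemma \ref{loc} and (\ref{glob}), $F:=\int_{t_1}^T\|f(t')\|dt'\le Ct^{-4}\Ob$.

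Since $v(T)=0$, for a unit vector $n\in\R^N$ and $z\in\mathbb C$ the Fourier transform in $x$ satisfies
$$\hat v(zn,t_1)=-\int_{t_1}^Te^{(t'-t_1)z^4}\hat f(zn,t')dt' .$$
On the rays $\arg z=\pm\pi/8$ we have $\re z^4=0$ and $R_1|\im z|=a\re z$. So $|e^{-az}\hat v(zn,t_1)|\le CF$ there. This function of $z$ is entire and of exponential type, and the Phragm\'en-Lindel\"of theorem extends the bound to the sector between the rays. Thus $|\hat v(\xi,t_1)|\le CFe^{a|\xi|}$ on $\R^N$. Duhamel's formula and (\ref{leg}) give
$$\|v(t)\|\le F+CF\big\|e^{a|\xi|-(t-t_1)|\xi|^4}\big\|\le CF\exp\big(3(a'/4)^{4/3}(t-t^2)^{-1/3}\big)\le Ce^{2\kappa t^{-1/3}}\Ob .$$
Together with (\ref{glob}) for the remaining times, this yields $\|\rho_\kappa^{-2}\psi\|_{L^2(B_R\times(0,T))}\le C\Ob$. As $\omega_i\subset B_R$, (\ref{W}) follows.

\medskip
\noindent\emph{Step 2: $\rho_\kappa$ is not admissible for $\kappa<\kappa_*$.} Suppose that it is, and let $G$ be as in Proposition \ref{red}(b). This time choose $R_1<R$ and $0<b<R_1\tan(\pi/8)$ such that $3(b/4)^{4/3}>2\kappa$. Take a real $\zeta_0\in C_c^\infty(B_1)$ with $\hat\zeta_0\ge0$ and $\hat\zeta_0(0)=1$, and $0\le\theta\in C_c^\infty(0,1)$ with integral $1$. For small $\delta$, put
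$$\theta_\delta(t)=\delta^{-2}\theta\big((T-t-\delta)/\delta^2\big),\qquad\zeta=\delta^{-N}\zeta_0(x/\delta)\theta_\delta(t),\qquad z=(P^*(\zeta\e),0).$$
Then $Dz=(\rho_\kappa^{-2}\zeta,0)$. The state $y=SGz+\Lambda Dz$ vanishes at $t=0$ and $t=T$, and its norm in $L^2(0,T;H^4(\Omega))$ is at most $\delta^{-C}$.

Let $\chi\in C_c^\infty(B_R)$ equal $1$ on $B_{R_1}$, and let $v$ be the first component of $\chi e^{(t-T)A}y$. Since $\omega\cap B_R=\emptyset$,
$$v_t+\Delta^2v=m\rho_\kappa^{-2}\zeta+f,\qquad m(t)=(e^{(t-T)A})_{11},$$
where $f$ is supported in $\{R_1\le|x|\le R\}$ and $\|f\|\le\delta^{-C}$. Introduce the kernel
$$\Gamma(w,s)=(2\pi)^{-N}\int_{\R^N}e^{\mathrm iw\cdot\xi-s|\xi|^4}d\xi,\qquad w\in\mathbb C^N,\quad\re s>0,$$
and let $n=(1,0,\dots,0)$. Since $v(0)=v(T)=0$, for real $|\sigma|<R_1$ we have
\begin{equation}\label{id}
\int_Q\Gamma(\sigma n-x,T-t)\,m\rho_\kappa^{-2}\zeta\,dxdt=-\int_Qq^{-N/2}\,\Gamma\Big(n,\frac{T-t}{q^2}\Big)f\,dxdt,
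\end{equation}
where $q=|x|^2-2\sigma x_1+\sigma^2$. On the right we used the rotation and scaling invariance of $\Gamma$.

The left side of (\ref{id}) is entire in $\sigma$. For $\sigma$ on the segment $[0,\mathrm ib]$ and $R_1\le|x|\le R$, we have
$$\re q\ge R_1^2-b^2>0,\qquad|\arg q|\le2\arctan(b/R_1)<\pi/4 .$$
Moreover, $\Gamma(n,s)=|s|^{-N/4}\Gamma(|s|^{-1/4}n,s/|s|)$ is bounded on each sector $|\arg s|\le\vartheta<\pi/2$, because the functions $\Gamma(\cdot,s/|s|)$ are then bounded in the Schwartz space. So the right side of (\ref{id}) is holomorphic in a neighbourhood of the segment, and is bounded there by $C\|f\|$. Hence (\ref{id}) holds at $\sigma=\mathrm ib$, and gives
$$\int_0^Tm\rho_\kappa^{-2}\theta_\delta\int_{\R^N}e^{-b\xi_1-(T-t)|\xi|^4}\hat\zeta_0(\delta\xi)\,d\xi\,dt\le\delta^{-C}.$$
On $\operatorname{supp}\theta_\delta$ we have $\delta\le T-t\le\delta+\delta^2$, $m\ge\frac12$ and $\rho_\kappa^{-2}\ge e^{-2\kappa\delta^{-1/3}}$. The integrand is nonnegative, so we may keep only the unit ball centred at $\xi=-(b/4\delta)^{1/3}n$. There $\hat\zeta_0(\delta\xi)\ge\frac12$, and by (\ref{leg}) the exponent is at least $3(b/4)^{4/3}\delta^{-1/3}-C$. Therefore
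$$\exp\big((3(b/4)^{4/3}-2\kappa)\delta^{-1/3}\big)\le C\delta^{-C},$$
which is false for small $\delta$. \eop

\end{document}
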